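# Diffusion Indexes with Sparse Loadings: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kristensen (2014, 2017) estimates a large factor model by extracting one LASSO-penalized principal component at a time. He shows that the first $r$ estimates are consistent for the $r$ true factors up to sign, and that any further estimates vanish in mean square. The result holds under the Stock–Watson conditions of strong factors with distinct variances and weakly dependent errors, provided that the penalty parameter is $o(T)$. His proof follows the estimation error from each factor to the next through 24 auxiliary results.

We give a short, self-contained proof of the same theorem under the same assumptions. Although the sparse loadings need not be orthogonal, the weights that map the data into the estimated factors satisfy Bessel's inequality. Together with a dimension count, this bounds a single sum of squares which controls all the factors at once, including the superfluous ones. Neither an induction over the factors nor an eigenvector perturbation theorem is needed.

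**Keywords:** Factor Models, Sparse Principal Components, LASSO, Deflation, Consistency

**JEL classifications:** C38, C53, C55.

## 1. Introduction

Since the work of Stock and Watson (2002a,b), principal components (PC) have been the usual means of condensing a large macroeconomic panel into a few factors, or diffusion indexes, for use in forecasting. Each PC factor typically involves every series in the panel. To obtain factors built from fewer series, Kristensen (2014, 2017) adds the LASSO penalty of Tibshirani (1996) to the least squares criterion, along the lines of Shen and Huang (2008). His main theorem states that the resulting sparse principal components (SPC) estimator is consistent under the assumptions of Stock and Watson (2002a), as long as the penalty parameter grows more slowly than the number of time periods.

The obstacle to proving this is the sequential definition of the estimator. Each factor is fitted to the residuals from the previous fit, and the penalty destroys the orthogonality of successive loadings. The only proof that we know of is the original one.[^1] It treats the first factor by adapting the argument of Stock and Watson. It then shows, factor by factor, that the errors inherited from earlier steps are negligible in the next objective function. The superfluous factors require a further induction. In all, the proof uses eleven results taken or adapted from Stock and Watson and thirteen new ones.

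For unpenalized PC, Bai and Ng (2020) showed that the theory becomes much simpler once the idiosyncratic errors are controlled through a matrix norm. We use the same device. It would shorten the sequential argument considerably by itself, but it would leave the induction in place. Their analysis of the factors starts from the eigenvector equation, which the SPC estimates do not satisfy.

Fitting components to successive residuals is known as deflation, and the variant used by SPC is the projection deflation of Mackey (2008). Liao, Kim, Barnum, and Kyrillidis (2024) study the related Hotelling deflation by applying the Davis–Kahan theorem at each step, and their error bounds grow from one step to the next. The closest antecedent of our argument is Jambulapati, Kumar, Li, Pandey, Pensia, and Tian (2024). They use eigenvalue interlacing to show that approximation errors in explained variance do not accumulate under deflation. However, they require each new direction to be orthogonal to the earlier ones, and SPC does not impose this.

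In this paper we remove the induction by studying the weights that the estimated factors place on the original data, instead of the loadings. These weights satisfy Bessel's inequality whatever the loadings are, and this is all that is needed of orthogonality. The ingredients are classical. The weights are the auxiliary sequence of the Kaczmarz algorithm, whose Bessel property is known from Kwapień and Mycielski (2001); see also Szwarc (2007). The identity behind it is the energy conservation of matching pursuit (Mallat and Zhang, 1993). Our dimension count is the one behind the Courant–Fischer and interlacing theorems, and our sum of squares is modelled on the doubly stochastic argument of Hoffman and Wielandt (1953). The contribution lies in combining them into a direct proof of Kristensen's theorem. We prove each of them in the form in which it is used.

Section 2 describes the estimator and derives the weights. Section 3 states the theorem, explains the proof, and records a finite sample bound which comes with it. Section 4 concludes, and the proofs are in the appendix.

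[^1]: Numbering and comparisons refer to the version of March 11, 2014, in which the result is Theorem 1.

## 2. Diffusion index estimation

We observe an $n\times1$ vector $X_t$, with elements $x_{it}$, for $t=1,\dots,T$. It follows the model

$$X_t=\Lambda F_t+e_t, \tag{1}$$

where $F_t$ holds the $r$ factors $F_{1t},\dots,F_{rt}$ and $r$ is fixed. The $n\times r$ matrix $\Lambda$ is non-random, with entries $\lambda_{ij}$ and columns $\underline\lambda_j$. Stacking the periods as rows gives $X=F\Lambda'+e$, where $X$ is $T\times n$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector.

### 2.1. The LASSO regularized estimator

For a $T\times n$ matrix $Y$ and a penalty parameter $\psi_T\ge0$, the criterion for a single factor $\underline F$ with loadings $\underline\lambda$ is

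$$V^{\mathrm{LASSO}}(\underline F,\underline\lambda;Y,\psi_T)=(nT)^{-1}\Big[\|Y-\underline F\,\underline\lambda'\|_F^2+\psi_T\|\underline\lambda\|_1\Big]. \tag{2}$$

**Definition 1** (Kristensen, 2014, Def. 1). *Set $X^{(0)}=X$. For $j=1,\dots,k$, let $(\widehat{\underline F}_j,\hat{\underline\lambda}_j)$ minimize $V^{\mathrm{LASSO}}(\underline F,\underline\lambda;X^{(j-1)},\psi_T)$ subject to $\underline\lambda'\underline\lambda/n=1$, and set $X^{(j)}=X^{(j-1)}-\widehat{\underline F}_j\hat{\underline\lambda}_j'$. The $t$th element of $\widehat{\underline F}_j$ is denoted $\widehat F_{jt}$.*

If there are several minimizers, any measurable choice may be used.

### 2.2. The factors as weighted sums of the data

Write $\underline\lambda=\sqrt n\,x$ with $\|x\|=1$. For given $x$, the criterion (2) is minimized by $\underline F=Yx/\sqrt n$. The residual is then $Y(I-xx')$, and the criterion equals

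$$\frac{\|Y\|_F^2-\|Yx\|^2}{nT}+\frac{\psi_T}{T}\cdot\frac{\|x\|_1}{\sqrt n}. \tag{3}$$

Define

$$u_j=\hat{\underline\lambda}_j/\sqrt n,\qquad Q_j=(I-u_1u_1')\cdots(I-u_ju_j'),\qquad w_j=Q_{j-1}u_j,$$

with $Q_0=I$, and let $M=X'X/(nT)$. Then $X^{(j)}=XQ_j$, so that

$$\widehat F_{jt}=w_j'X_t/\sqrt n\qquad\text{and}\qquad T^{-1}\sum_t\widehat F_{jt}^2=w_j'Mw_j. \tag{4}$$

We call $w_j$ the *weights* of the $j$th factor.

The vector $u_j$ minimizes (3) for $Y=XQ_{j-1}$. The last term of (3) lies in $[0,\psi_T/T]$, because $\|x\|_1\le\sqrt n$. Hence

$$w_j'Mw_j\ \ge\ (Q_{j-1}x)'M(Q_{j-1}x)-\psi_T/T\qquad\text{for every unit vector }x. \tag{5}$$

Relations (4) and (5) are all that we will use about the estimator.

## 3. Asymptotic properties

We work under Assumptions 1–3 of Kristensen (2014), the first two of which are due to Stock and Watson (2002a). In Assumption 2 the original requires certain limits to be finite. We state only the bounds that this implies.

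**Assumption 1.** *Factors and loadings*

a. $\Lambda'\Lambda/n\to I_r$.

b. $\mathbb E[F_tF_t']=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, *with* $\sigma_1>\dots>\sigma_r>0$.

c. $|\lambda_{ij}|\le\bar\lambda<\infty$ *for all* $i,j$.

d. $F'F/T\xrightarrow{p}\Sigma$.

**Assumption 2.** *Errors. There is a $C<\infty$ such that, for all large $n$ and all $s,t$,*

a. $\sum_u|\mathbb E[e_t'e_{t+u}/n]|\le C$.

b. $n^{-1}\sum_{i,l}|\mathbb E[e_{it}e_{lt}]|\le C$.

c. $n^{-1}\sum_{i,l}|\operatorname{cov}(e_{is}e_{it},e_{ls}e_{lt})|\le C$.

**Assumption 3.** *Penalty.* $\psi_T/T\to0$.

The loadings need not be sparse, the errors need not be independent of the factors, and $n$ and $T$ may grow at any relative rate.

**Theorem 1** (Kristensen, 2014, Thm. 1). *Suppose that Assumptions 1–3 hold, fix $k\ge r$, and let $n,T\to\infty$. There are random signs $S_j\in\{-1,1\}$, not depending on $t$, such that*

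a. $S_j\widehat F_{jt}-F_{jt}\xrightarrow{p}0$ *for $j=1,\dots,r$ and every $t$. The date $t$ may vary with the sample size; in particular, $t=T$ is allowed.*

b. $T^{-1}\sum_t\widehat F_{jt}^2\xrightarrow{p}0$ *for $j=r+1,\dots,k$.*

To explain the proof, let $v_1,\dots,v_r$ be the columns of $V=\Lambda(\Lambda'\Lambda)^{-1/2}$. These are the true loadings made orthonormal, and they are defined for all large $n$. Put $\sigma_j=0$ for $j>r$, and

$$b_{ij}=v_i'w_j,\qquad \eta=\|M-V\Sigma V'\|,\qquad \delta=2\eta+\psi_T/T. \tag{6}$$

We may think of $b_{ij}^2$ as the share of true factor $i$ which is captured by estimate $j$. By Bessel's inequality, no true factor can be handed out more than once in total. On the other hand, $j-1$ projections must leave some direction in the span of $v_1,\dots,v_j$ untouched, whether or not the earlier estimates were accurate. Estimate $j$ therefore captures a variance of at least $\sigma_j-\delta$. Expanding a square turns these two facts into

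$$\sum_{i=1}^r\sum_{j=1}^k(\sigma_i-\sigma_j)^2\,b_{ij}^2\ \le\ 2\delta\operatorname{tr}\Sigma. \tag{7}$$

The variances are distinct and $\delta\xrightarrow{p}0$, so each estimate can load only on its own factor. A superfluous estimate has no factor of its own, and so it vanishes.

### 3.1. A finite sample bound and data-driven penalties

Kristensen selects the penalty from the data and raises the possibility of using a separate penalty for each factor. Since (7) holds in every sample, it covers both cases. Let

$$g=\min_{i\le r}(\sigma_i-\sigma_{i+1}),\qquad K=1+2\sigma_1\operatorname{tr}\Sigma/g^2.$$

**Theorem 2.** *Suppose that $\Lambda$ has rank $r$, that $\sigma_1>\dots>\sigma_r>0$, and that $k\ge r$. Let step $j$ of Definition 1 use a possibly data-dependent penalty $\psi_{T,j}\ge0$, and define $\delta$ by (6) with $\psi_T=\max_{j\le r}\psi_{T,j}$. Then there are signs $S_j$ such that*

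a. $\|S_jw_j-v_j\|^2\le2K\delta/\sigma_j$ *for $j\le r$.*

b. $T^{-1}\sum_t\widehat F_{jt}^2\le K\delta$ *for $r<j\le k$.*

*If also Assumptions 1 and 2 hold and $\max_{j\le r}\psi_{T,j}/T\xrightarrow{p}0$, then the conclusions of Theorem 1 hold. Part b of that theorem then holds uniformly over $r<j\le k$, even if $k$ grows with the sample size.*

Both bounds are linear in $\delta$ at every step, and neither depends on $k$. The penalties used after step $r$ play no role.

## 4. Concluding remarks

We have proved the consistency of the SPC estimator, under its original assumptions, without tracking errors from one factor to the next. Like the original theorem, our results concern the minimizers in Definition 1. They do not show that a particular algorithm finds these minimizers, that the zero loadings are recovered, or that a penalty chosen by an information criterion is $o_p(T)$.

## Appendix: Proofs

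We use the notation of (6). The index $i$ in $b_{ij}$ and $\sigma_i$ runs over $1,\dots,r$, and $j$ runs over $1,\dots,k$. As $\|M-V\Sigma V'\|=\eta$, we have

$$\Big|x'Mx-\sum_i\sigma_i(v_i'x)^2\Big|\le\eta\qquad\text{whenever }\|x\|\le1. \tag{A.1}$$

Results (P1) and (P2) are standard moment calculations which do not involve the estimator; compare Stock and Watson (2002a) and Bai and Ng (2020, Lemma 1). Results (P3)–(P5) are deterministic. The theorems are proved last.

**(P1)** $\eta\xrightarrow{p}0$.

*Proof.* We have $\|e\|^4=\|ee'\|^2\le\|ee'\|_F^2=\sum_{s,t}(e_s'e_t)^2$. By Assumptions 2a and 2c,

$$\mathbb E\,\frac{\|e\|^4}{(nT)^2}\le\frac1{T^2}\sum_{s,t}\Big[\big(\mathbb E[e_s'e_t/n]\big)^2+\operatorname{var}(e_s'e_t/n)\Big]\le\frac{C^2}{T}+\frac Cn\to0.$$

Thus $X/\sqrt{nT}$ differs by $o_p(1)$ in spectral norm from $F\Lambda'/\sqrt{nT}$, whose norm is $O_p(1)$ by Assumptions 1a and 1d. It follows that $\|M-\Lambda(F'F/T)\Lambda'/n\|\xrightarrow{p}0$. Finally, $F'F/T\xrightarrow{p}\Sigma$ and

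$$\|\Lambda/\sqrt n-V\|=\|(\Lambda'\Lambda/n)^{1/2}-I_r\|\to0. \tag{A.2}$$

□

**(P2)** Uniformly in $t$, we have $\mathbb E\|X_t\|^2/n=O(1)$ and $\mathbb E\|\Lambda'X_t/n-F_t\|^2\to0$.

*Proof.* By Assumptions 1b and 2a, $\mathbb E\|X_t\|^2/n\le2\|\Lambda'\Lambda/n\|\operatorname{tr}\Sigma+2C$. Next,

$$\Lambda'X_t/n-F_t=(\Lambda'\Lambda/n-I_r)F_t+\Lambda'e_t/n.$$

The first term has mean square at most $\|\Lambda'\Lambda/n-I_r\|^2\operatorname{tr}\Sigma$. The second has mean square at most $r\bar\lambda^2C/n$, by Assumptions 1c and 2b. □

**(P3)** $\|w_j\|\le1$, and every row sum and column sum of the matrix $(b_{ij}^2)$ is at most one.

*Proof.* The matrix $Q_{j-1}$ is a product of orthogonal projections, so $\|w_j\|\le1$. Since the $v_i$ are orthonormal, $\sum_ib_{ij}^2\le1$.

For any $x$, the vector $Q_j'x$ is obtained from $Q_{j-1}'x$ by removing its component along $u_j$. That component is $u_j'Q_{j-1}'x=w_j'x$. By Pythagoras' theorem,

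$$\sum_j(w_j'x)^2=\sum_j\big(\|Q_{j-1}'x\|^2-\|Q_j'x\|^2\big)\le\|x\|^2.$$

Taking $x=v_i$ gives $\sum_jb_{ij}^2\le1$. □

**(P4)** $\sum_i\sigma_ib_{ij}^2\ge\sigma_j-\delta$ for $j\le r$.

*Proof.* The span of $v_1,\dots,v_j$ has dimension $j$, so it contains a unit vector $x$ orthogonal to $u_1,\dots,u_{j-1}$. For this vector, $Q_{j-1}x=x$ and $\sum_i\sigma_i(v_i'x)^2\ge\sigma_j$. Applying (A.1), (5), and (A.1) again,

$$\sum_i\sigma_ib_{ij}^2\ \ge\ w_j'Mw_j-\eta\ \ge\ x'Mx-\psi_T/T-\eta\ \ge\ \sigma_j-\delta.$$

□

**(P5)** Inequality (7) holds.

*Proof.* Expand the square, recalling that $\sigma_j=0$ for $j>r$. Use (P3) for the first two terms and (P4) for the third:

$$
\begin{aligned}
\sum_{i,j}(\sigma_i-\sigma_j)^2b_{ij}^2
&=\sum_i\sigma_i^2\sum_jb_{ij}^2+\sum_{j\le r}\sigma_j^2\sum_ib_{ij}^2-2\sum_{j\le r}\sigma_j\sum_i\sigma_ib_{ij}^2\\
&\le2\sum_{j\le r}\sigma_j^2-2\sum_{j\le r}\sigma_j(\sigma_j-\delta)=2\delta\operatorname{tr}\Sigma.
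\end{aligned}
$$

□

**Proof of Theorem 1.** By (P1) and Assumption 3, $\delta\xrightarrow{p}0$. Since $\sigma_i\ne\sigma_j$ whenever $i\le r$ and $j\ne i$, (P5) gives $b_{ij}\xrightarrow{p}0$ for all $i\ne j$.

For $j>r$, (4) and (A.1) now yield

$$T^{-1}\sum_t\widehat F_{jt}^2\le\eta+\sum_i\sigma_ib_{ij}^2\xrightarrow{p}0,$$

which is part b.

For $j\le r$, (P3) and (P4) yield $b_{jj}^2\xrightarrow{p}1$. Choose $S_j$ so that $S_jb_{jj}\ge0$. Then $\|S_jw_j-v_j\|^2\le2-2|b_{jj}|\xrightarrow{p}0$, and hence $\|S_jw_j-\underline\lambda_j/\sqrt n\|\xrightarrow{p}0$ by (A.2). By (4),

$$|S_j\widehat F_{jt}-F_{jt}|\le\big\|S_jw_j-\underline\lambda_j/\sqrt n\big\|\cdot\frac{\|X_t\|}{\sqrt n}+\big|\underline\lambda_j'X_t/n-F_{jt}\big|.$$

By (P2), the right-hand side is $o_p(1)O_p(1)+o_p(1)$ along any sequence of dates $t$. This is part a. □

**Proof of Theorem 2.** The penalty enters (P3)–(P5) only through the use of (5) in (P4), where $j\le r$. These results therefore hold with $\psi_T=\max_{j\le r}\psi_{T,j}$.

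Since $|\sigma_i-\sigma_j|\ge g$ for $i\le r$ and $j\ne i$, (P5) gives $\sum_{i\ne j}\sigma_ib_{ij}^2\le(K-1)\delta$ for every $j$. For $j>r$, part b follows from (4), (A.1) and $\eta\le\delta$. For $j\le r$, (P4) gives $\sigma_j(1-b_{jj}^2)\le K\delta$. Part a follows because $\|S_jw_j-v_j\|^2\le2-2|b_{jj}|\le2(1-b_{jj}^2)$.

Under the additional assumptions, $\delta\xrightarrow{p}0$ by (P1). Part b then gives the uniform version of Theorem 1b. Part a gives Theorem 1a through (A.2) and the last display of the preceding proof. □
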